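# A Note on Energy Decay in Scattering Networks: Sharp Rates for Arbitrary Filter Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scattering networks are convolutional networks that use the modulus as their non-linearity. The depth they need is determined by how fast the energy in layer $N$ decays. For general analytic filter banks and Sobolev inputs, the known guarantees are polynomial in $N$. We show that the decay is always exponential. If the filters have directionality $\gamma$, an average cosine that equals $1$ for analytic filters on the line, then each layer contracts a Dirichlet energy by the factor $\rho=(1+\sqrt{1-\gamma^2})/2$. No other structure is needed, and the filters may change from layer to layer. The base $\rho$ is the exact worst case on $H^s(\mathbb R^d)$ for every $s\ge 1/2$. Without directionality, the worst case has exact order $N^{-2\min(s,1)/d}$.

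## 1 Introduction

A scattering network (Mallat, 2012) passes a signal through a filter bank, takes the modulus of each output, and repeats. A low-pass filter reads off features at every node. The original construction uses wavelets, and later versions use time-frequency frames (Czaja & Li, 2019) or general, possibly learned, filters (Wiatowski et al., 2018).

Only finitely many layers can be computed, so one needs to bound the energy $W_N(f)$ that is still unread after $N$ layers. Mallat (2012) proved that $W_N(f)\to0$ for admissible wavelets. Exponential decay is known for certain one-dimensional wavelets with Sobolev inputs (Waldspurger, 2016; Wiatowski et al., 2018) and for uniform covering frames (Czaja & Li, 2019). Führ & Getter (2024) showed that decay can be arbitrarily slow on $L^2$, and that it is fast on smoothness classes adapted to the bank. Getter (2026) proved energy conservation without admissibility conditions, together with a decay bound for regular inputs. He also took up the question of whether regularity of the input forces exponential decay.

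This note answers that question for the general analytic banks of Wiatowski et al. (2018). In these banks each filter has its spectrum in some rotated orthant, away from the origin, and is otherwise arbitrary. Their bound for Sobolev inputs is $W_N(f)=O(N^{-m})$, where $m\le1$ and $m\to0$ as the dimension grows. To our knowledge it has remained open, even on the line, whether such a network can really be polynomially slow.

Our contributions are as follows.

- We prove exponential decay for every such network, with base $1/2$ on the line and base at most $1-\frac1{4d}$ in dimension $d$. More generally, banks of directionality $\gamma$ have base $\rho=(1+\sqrt{1-\gamma^2})/2$ on $H^{1/2}$ (Theorem 3.4).
- We show that $\rho$ cannot be improved, in any dimension and for any finite amount of additional Sobolev smoothness (Theorem 3.6).
- For unrestricted Parseval banks we give matching upper and lower bounds of order $N^{-2\min(s,1)/d}$ on $H^s$. In particular, smoothness beyond one derivative does not help (Theorem 3.7).

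## 2 Notation

We use the unitary Fourier transform on $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2$ norm and $\|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat f|^2$. A filter is identified with its multiplier $\psi$, so that $\psi(D)f$ has Fourier transform $\psi\hat f$.

A *bank* is a countable family $(\psi_\lambda)$ of measurable multipliers with $Q:=\sum_\lambda|\psi_\lambda|^2\le1$. It has *gap* $\delta>0$ if $Q(\xi)\le|\xi|/\delta$. This holds, for example, if all filters vanish on the ball $B_\delta$ around the origin. The bank is *Parseval with low-pass* $\chi$ if $Q+|\chi|^2=1$.

A bank is *$\gamma$-directional*, for $0\le\gamma\le1$, if there are vectors $e_\lambda\in\mathbb R^d$ with $|e_\lambda|\le1$ such that
$$V(\xi):=\sum_\lambda|\psi_\lambda(\xi)|^2\,\frac{e_\lambda\cdot\xi}{|\xi|}\ \ge\ \gamma\,Q(\xi)\qquad\text{for a.e. }\xi. \tag{1}$$
Every bank is $0$-directional. If each filter is supported in a circular cone of half-angle $\alpha<\pi/2$, then (1) holds with $\gamma=\cos\alpha$. Since (1) only constrains an average, it also allows filters of full support. Throughout,
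$$\rho:=\frac{1+\sqrt{1-\gamma^2}}2 .$$

A *network* is a sequence of banks $(\psi^{(n)}_\lambda)_\lambda$, $n\ge1$. For a path $p=(\lambda_1,\dots,\lambda_n)$ set
$$U[\emptyset]f=f,\qquad U[p]f=\big|\psi^{(n)}_{\lambda_n}(D)\,U[\lambda_1,\dots,\lambda_{n-1}]f\big|,\qquad W_N(f)=\sum_{|p|=N}\|U[p]f\|^2 .$$

To state optimality, fix $\chi=\cos\vartheta$ and $h=\sin\vartheta$, where $\vartheta:\mathbb R^d\to[0,\pi/2]$ is smooth and radial, vanishes near $0$, and equals $\pi/2$ for $|\xi|\ge1$. Let $\mathcal W_N(\gamma,s)$ be the supremum of $W_N(f)$ over $\|f\|_{H^s}\le1$ and over networks whose banks are $\gamma$-directional, Parseval with low-pass $\chi$, and made of multipliers in $C_c^\infty$. The last requirement means that our lower bounds use Schwartz convolution kernels. Constants $c,C>0$ never depend on $N$.

The next lemma is standard (Mallat, 2012). It follows from Plancherel's theorem and $\big||z|-|z'|\big|\le|z-z'|$.

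**Lemma 2.1.** *For every network, $\sum_{|p|=n}\|U[p]f-U[p]g\|^2\le\|f-g\|^2$. If the banks are Parseval with low-pass $\chi$, then $W_n(f)-W_{n+1}(f)=\sum_{|p|=n}\|\chi(D)U[p]f\|^2$.*

## 3 Main Result

We follow a Dirichlet energy through the layers. The filters cannot increase it. The modulus discards the part of it that is carried by the phase, and directionality forces that part to be a fixed fraction of the whole. This becomes visible after extending each signal harmonically to the upper half-space.

**Definition.** For $0<\sigma\le\frac12$, the Dirichlet energy of order $\sigma$ of $f\in L^2(\mathbb R^d)$ is
$$E_\sigma(f)=\int|\xi|^{2\sigma}|\hat f(\xi)|^2\,d\xi .$$

The upper bound needs only $\sigma=\frac12$. Nearby orders are used to prove that it is optimal. Below, $d\mu=t^{1-2\sigma}dx\,dt$ on $\mathbb R^d\times(0,\infty)$, and $\nabla$ is the gradient in $(x,t)$.

**Lemma 3.1.** *For any bank, $\sum_\lambda E_\sigma(\psi_\lambda(D)f)\le E_\sigma(f)$. If the bank has gap $\delta$, then $\sum_\lambda\|\psi_\lambda(D)f\|^2\le\delta^{-2\sigma}E_\sigma(f)$.*

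*Proof.* Use Plancherel's theorem with $Q\le1$ for the first claim, and with $Q\le\min(1,|\xi|/\delta)\le(|\xi|/\delta)^{2\sigma}$ for the second. ∎

The next lemma is the Dirichlet principle, in the weighted form of Caffarelli & Silvestre (2007).

**Lemma 3.2.** *Let $G\in H^1(\mathbb R^d\times(t_0,t_1))$ for all $0<t_0<t_1<\infty$, and suppose that $G(\cdot,t)\to g$ in $L^2$ as $t\to0$. Then*
$$\int|\nabla G|^2d\mu\ge k_\sigma E_\sigma(g),\qquad k_\sigma=2^{1-2\sigma}\frac{\Gamma(1-\sigma)}{\Gamma(\sigma)} .$$

Since we need the exact constant, Appendix A gives a proof. Now put
$$m(\sigma)=\frac{2^{2\sigma-1}\,\Gamma(\sigma)\,\Gamma(\tfrac32-\sigma)}{\sqrt\pi}.$$
Then $m(\frac12)=1$, and $(\log m)'(\frac12)=2\log2+\frac{\Gamma'}{\Gamma}(\frac12)-\frac{\Gamma'}{\Gamma}(1)=0$. Hence
$$m(\tfrac12-a)\le e^{Ca^2}\qquad\text{for }0\le a\le\tfrac14. \tag{2}$$

**Lemma 3.3.** *For a $\gamma$-directional bank and $f\in L^2$ with $E_\sigma(f)<\infty$,*
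$$\sum_\lambda E_\sigma\big(|\psi_\lambda(D)f|\big)\le\rho\,m(\sigma)\,E_\sigma(f).$$

*Proof.* Let $f_\lambda=\psi_\lambda(D)f$, and let $F_\lambda$ be its Poisson extension, $\hat F_\lambda(\xi,t)=e^{-t|\xi|}\hat f_\lambda(\xi)$. Put $c_\sigma=\int_0^\infty t^{1-2\sigma}e^{-2t}dt=2^{2\sigma-2}\Gamma(2-2\sigma)$. By Plancherel's theorem,
$$T:=\sum_\lambda\int|\nabla F_\lambda|^2d\mu=2c_\sigma\int Q(\xi)|\xi|^{2\sigma}|\hat f|^2d\xi\le2c_\sigma E_\sigma(f).$$

Consider the Jacobian
$$J_\lambda=-\operatorname{Im}\big((e_\lambda\cdot\nabla_xF_\lambda)\,\overline{\partial_tF_\lambda}\big).$$
The two derivatives have multipliers $ie_\lambda\cdot\xi$ and $-|\xi|$. So Plancherel's theorem and (1) give
$$\sum_\lambda\int J_\lambda\,d\mu=c_\sigma\int V(\xi)|\xi|^{2\sigma}|\hat f|^2d\xi\ge\frac{\gamma T}2. \tag{3}$$
The sum converges absolutely because $|J_\lambda|\le\frac12|\nabla F_\lambda|^2$.

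Where $F_\lambda\ne0$, split the gradient into an amplitude part and a phase part:
$$\frac{\overline{F_\lambda}}{|F_\lambda|}\nabla F_\lambda=\alpha_\lambda+i\beta_\lambda,\qquad\alpha_\lambda,\beta_\lambda\in\mathbb R^{d+1}.$$
On the zero set of $F_\lambda$ we have $\nabla F_\lambda=0$ a.e., and we put $\alpha_\lambda=\beta_\lambda=0$. Then $\alpha_\lambda=\nabla|F_\lambda|$ and $|\alpha_\lambda|^2+|\beta_\lambda|^2=|\nabla F_\lambda|^2$ a.e. Dropping the index, and writing subscripts $x,t$ for components, we also have
$$J=(e\cdot\alpha_x)\beta_t-(e\cdot\beta_x)\alpha_t\le|\alpha||\beta| . \tag{4}$$

Let $A=\sum_\lambda\int|\alpha_\lambda|^2d\mu$ and $B=\sum_\lambda\int|\beta_\lambda|^2d\mu$, so that $A+B=T$. By (3), (4) and the Cauchy–Schwarz inequality, $4AB\ge\gamma^2T^2$. Therefore $(A-B)^2\le(1-\gamma^2)T^2$, which gives $A\le\rho T$.

Finally, $|F_\lambda|$ is an admissible extension of $|f_\lambda|$ in Lemma 3.2. Thus
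$$\sum_\lambda E_\sigma(|f_\lambda|)\le\frac A{k_\sigma}\le\rho\,\frac{2c_\sigma}{k_\sigma}E_\sigma(f).$$
The duplication formula for $\Gamma$ shows that $2c_\sigma/k_\sigma=m(\sigma)$. ∎

*Remark.* If $d=1$ and $\gamma=1$, each $F_\lambda$ is holomorphic or antiholomorphic, and $|\nabla|F_\lambda||^2=\frac12|\nabla F_\lambda|^2$ a.e. This identity is classical. The integral bound (3) replaces it when the filters are not analytic or $d>1$.

*Remark.* Directionality matters only where $Q$ is close to $1$. For any $a\ge1$, (4) implies $|\alpha|^2\le a|\nabla F|^2-2\sqrt{a(a-1)}\,J$. So the lemma also holds with $\rho$ replaced by
$$\operatorname*{ess\,sup}_\xi\big(aQ(\xi)-\sqrt{a(a-1)}\,V(\xi)\big).$$
If $V\ge c>0$ on $\{Q\ge1-c\}$, this number is less than $1$ for $a$ slightly above $1$.

Iterating these lemmas gives the main theorem.

**Theorem 3.4.** *Suppose that every bank of a network is $\gamma$-directional and has gap $\delta$. Then for all $f\in L^2(\mathbb R^d)$ and $N\ge1$,*
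$$W_N(f)\le2\int\min\Big(1,\frac{\rho^{N-1}|\xi|}\delta\Big)|\hat f(\xi)|^2d\xi .$$
*In particular, $W_N(f)\le2(\rho^{N-1}/\delta)^{\min(2s,1)}\|f\|_{H^s}^2$ for every $s>0$.*

*Proof.* Apply Lemma 3.3 in the first $N-1$ layers and Lemma 3.1 in the last. This gives
$$W_N(f)\le\delta^{-2\sigma}\big(\rho\,m(\sigma)\big)^{N-1}E_\sigma(f). \tag{5}$$
Write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|\le\delta\rho^{1-N}$. Lemma 2.1 gives $W_N(f)\le2W_N(f_0)+2\|f_1\|^2$. Now apply (5) to $f_0$ with $\sigma=\frac12$. The last claim follows from $\min(1,x)\le x^{\min(2s,1)}$. ∎

**Corollary 3.5.** *Suppose that every filter vanishes on $B_\delta$ and is supported in a rotated orthant, which may depend on the filter. Then Theorem 3.4 holds with*
$$\rho=\tfrac12\big(1+\sqrt{1-1/d}\big)\le1-\tfrac1{4d}.$$
*For $d=1$ this is $\rho=\frac12$.*

*Proof.* If $e$ is the unit diagonal of an orthant, then $e\cdot\xi\ge|\xi|/\sqrt d$ on that orthant. ∎

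*Remark.* Suppose that the channels are mixed by a matrix $M_n$ before layer $n$. As in Cai & Wang (2020), this multiplies the total Dirichlet energy by at most $\|M_n\|_2^2$, and the same is true of squared $L^2$ distances. So Theorem 3.4 holds with the extra factor $\prod_{n\le N}\|M_n\|_2^2$. By homogeneity, frames with upper bounds $b_n$ in place of $1$ cost a factor $\prod_{n\le N}b_n$.

The base in Theorem 3.4 is exact.

**Theorem 3.6.** *Let $0<\gamma<1$, or let $d=1$ and $\gamma=1$. For every $s\ge\frac12$ and all large $N$,*
$$\rho^Ne^{-C\sqrt{N\log N}}\le\mathcal W_N(\gamma,s)\le C\rho^N .$$
*The lower bound holds for every $s>0$, with the same bank in all layers.*

**Theorem 3.7.** *For every $s>0$ and all large $N$,*
$$cN^{-2\min(s,1)/d}\le\mathcal W_N(0,s)\le CN^{-2\min(s,1)/d}.$$
*For $s\le1$ the lower bound holds with the same bank in all layers.*

The lower bounds are proved in Section 5, and the upper bound of Theorem 3.7 in Appendix A.

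For $s\ge\frac12$, the least depth that guarantees $W_N\le\varepsilon$ on the unit ball of $H^s$ is therefore
$$(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}\quad\text{for directional banks},\qquad\Theta\big(\varepsilon^{-d/(2\min(s,1))}\big)\quad\text{for arbitrary banks}.$$

## 4 Key Differences

Earlier exponential bounds rest on demodulation (Mallat, 2012, Lemma 2.7). One shifts the pass band of a filter to the origin and gains according to how narrow the band is. For narrow bands this can give a base smaller than $\frac12$, and our theorem does not replace such bounds. The gain disappears, however, when a band spans many octaves. This is why general analytic banks led to polynomial rates (Wiatowski et al., 2018) or to smoothness classes that depend on the bank (Führ & Getter, 2024). Lemma 3.3 selects no center frequency. Inequality (3) is linear in $|\psi_\lambda|^2$ and invariant under dilations, so the widths of the bands play no role.

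Bounding a Dirichlet energy separately across filters, weights and non-linearities is the scheme that Cai & Wang (2020) use for graph networks. There the strict contraction comes from a spectral gap of the linear step, and the non-linearity only has to be non-expansive. Here the linear step may preserve essentially all of the energy, and the strict contraction comes from the non-linearity.

The upper half of Theorem 3.7 is a universal bound of the kind proved by Getter (2026). We claim no priority for it, or for the qualitative failure of exponential decay when $\gamma=0$. The purpose of that theorem is to identify the exact order for every $s$.

## 5 Extremal Networks

We begin with three reductions. Parts (b) and (c) are the usual restriction arguments for multipliers (de Leeuw, 1965). Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure.

**Lemma 5.1.** *Consider $N$ finite banks with smooth multipliers that are $\gamma$-directional and Parseval with low-pass $\chi$.*

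*(a) For every $f\in H^s$, $W_N(f)\le\mathcal W_N(\gamma,s)\|f\|_{H^s}^2$.*

*(b) Let $W_N'$ be the energy of the network on $\mathbb R$ obtained by restricting the multipliers to the first axis. Then $W'_N(g)\le C\,\mathcal W_N(\gamma,s)\|g\|_{H^s(\mathbb R)}^2$, where $C$ depends only on $s$ and $d$.*

*(c) Let $W_N''$ be the energy of the network on $\mathbb T^d$ obtained by restricting the multipliers to $\mathbb Z^d$. For smooth $g$, $W''_N(g)\le C\,\mathcal W_N(\gamma,s)$, where $C$ depends only on $g$, $s$ and $d$.*

The proof is in Appendix A. Below, $b\ge0$ is a fixed function in $C_c^\infty$ that equals $1$ on the unit ball.

### 5.1 Proof of Theorem 3.6

The upper bound follows from Theorem 3.4. For the lower bound, first let $d=1$ and take the two filters
$$\psi_\pm(\xi)=h(\xi)\sqrt{\frac{1\pm\gamma\operatorname{sgn}\xi}2},\qquad e_\pm=\pm1 . \tag{6}$$
They are smooth, $Q=h^2$, and (1) holds with equality.

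For real $u$, the functions $\psi_\pm(D)u$ are complex conjugates. So for real $f$ all $2^n$ paths of length $n$ carry the same signal, and $W_n(f)=\|u_n\|^2$, where
$$u_0=f,\qquad u_{n+1}=\sqrt2\,|\psi_+(D)u_n| .$$
The even part of $\sqrt2\psi_+$ is $\frac12(\sqrt{1+\gamma}+\sqrt{1-\gamma})h=\sqrt\rho\,h$. The modulus dominates the real part, so $u_{n+1}\ge\sqrt\rho\,h(D)u_n$. Also $\|(1-h)(D)u\|_\infty\le C\|u\|$, because $1-h\in L^2$. For $v_n=\rho^{-n/2}u_n$ we obtain $v_{n+1}\ge v_n-C\|v_n\|$, and hence
$$v_N\ge f-C\sum_{n<N}\|v_n\|\qquad\text{a.e.} \tag{7}$$

Take $f(x)=b(x/\ell)$ with $0<\ell<1$, and let $\sigma=\frac12-a$ with $0<a\le\frac14$. Then $E_\sigma(f)\le C\ell^{2a}$ and $\|f\|^2\le C\ell^{2a}$, uniformly in $a$. By (2) and (5),
$$\|v_n\|\le Ce^{Ca^2N}\ell^a\qquad(0\le n<N).$$
For large $N$ choose
$$a=\sqrt{\frac{\log N}N},\qquad\ell=e^{-K\sqrt{N\log N}} .$$
The subtracted term in (7) is then at most $CN^{1+C-K}$, which is at most $\frac12$ if $K$ is a large constant. So $v_N\ge\frac12$ on $[-\ell,\ell]$, and $W_N(f)\ge\rho^N\ell/2$. Since $\|f\|_{H^s}^2\le C\ell^{1-2s}$, Lemma 5.1(a) gives $\mathcal W_N(\gamma,s)\ge c\rho^N\ell^{2s}$, as required.

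Now let $d\ge2$ and $\gamma<1$, and write $\omega=\xi/|\xi|$. Choose smooth real functions $\kappa,\tilde\kappa$ on the sphere with $\kappa^2+\tilde\kappa^2=1$, such that $\kappa=1$ where $\omega_1=\pm1$ and $\kappa$ has compact support in $\{|\omega_1|>\gamma\}$. Put
$$\psi_\pm(\xi)=h(\xi)\kappa(\omega)\sqrt{\frac{1\pm\gamma/\omega_1}2},\qquad e_\pm=(\pm1,0,\dots,0).$$
This pair contributes $h^2\kappa^2$ to $Q$ and $\gamma h^2\kappa^2$ to $V$. Complete the bank with finitely many filters $h\tilde\kappa\zeta_j$, where the $\zeta_j$ are smooth real functions on the sphere, $\sum_j\zeta_j^2=1$, and $\zeta_j$ is supported in a cap $\{\omega\cdot e_j\ge\gamma\}$ with $|e_j|=1$. The resulting bank is Parseval and $\gamma$-directional, and it restricts to (6) on the first axis. Lemma 5.1(b) finishes the proof. ∎

### 5.2 Proof of the lower bound in Theorem 3.7

A narrow spike loses very little height when a local average is subtracted from it. Mallat & Waldspurger (2013) use a related observation for the expected scattering of unbounded random vectors.

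**The case $s\le1$.** Use the bank $\{h\}$ in every layer, so that $u_0=f$ and $u_{n+1}=|h(D)u_n|$. Since $0\le1-h\le\chi^2$ and $\chi\in L^2$, we have $\|(1-h)(D)u\|_\infty\le C\|\chi(D)u\|$. Lemma 2.1 gives $\sum_n\|\chi(D)u_n\|^2\le\|f\|^2$. For real $f$, the Cauchy–Schwarz inequality now yields
$$u_N\ge f-C\sqrt N\,\|f\| .$$
Take $f=b(\cdot/\ell)$ with $\ell=c_0N^{-1/d}$ and $c_0$ small. Then $u_N\ge\frac12$ on $B_\ell$. Hence $W_N(f)\ge c\ell^d$, while $\|f\|_{H^s}^2\le C\ell^{d-2s}$. Lemma 5.1(a) gives $\mathcal W_N(0,s)\ge cN^{-2s/d}$.

**The case $s>1$.** A spike is now too expensive as an input, so we let the network build one. By Lemma 5.1(c), it suffices to find one smooth $g$ on $\mathbb T^d$ and, for each large $N$, a network with $W''_N(g)\ge cN^{-2/d}$.

On $\mathbb T^d$, the operator $h(D)$ subtracts the mean. For any smooth $q$ with $|q|\le\frac12$, the bank $\{hq,\ h\sqrt{1-|q|^2}\}$ is smooth and Parseval. We follow a single path, on which each filter is $h$ or $hq$. Any finitely supported function on $\mathbb Z^d$ of modulus at most $\frac12$ extends to such a $q$, by using disjoint bumps.

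*Step 1: a uniformly distributed, curved phase.* Consider the Blaschke product $\mathcal B(z)=z\,(z^2-\frac12)/(1-z^2/2)$. Define maps into $\mathbb T$ by
$$e^{i\varphi_1(x_1)}=\mathcal B(e^{2ix_1}),\qquad\varphi(x)=\sum_{j=1}^d\varphi_1(x_j).$$
They have three properties.

- For $n\ge1$ the mean of $e^{in\varphi}$ is $\mathcal B(0)^{nd}=0$. So $\varphi$ is uniformly distributed on $\mathbb T$.
- Since $\mathcal B$ is odd, $\varphi(x+\tau)=\varphi(x)+\pi$ for $\tau=(\pi/2,0,\dots,0)$.
- Since $\mathcal B$ is not a monomial, $|\varphi_1''|\ge c$ on some interval $I$.

*Step 2: a triangle wave from a smooth input.* Let $\Lambda$ be the $2\pi$-periodic function with $\Lambda(\theta)=|\theta|-\pi/2$ on $[-\pi,\pi]$. Choose a smooth $\zeta:[0,\pi]\to[0,1]$ with $\zeta=1$ near $0$ and $\zeta(\theta)+\zeta(\pi-\theta)=1$. Put $G(\theta)=\int_0^\theta\zeta$ on $[0,\pi]$, and extend it to $[0,2\pi]$ by $G(2\pi-\theta)=G(\theta)$.

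The function $\Phi(\theta)=e^{i\theta/2}G(\theta)$, $\theta\in[0,2\pi]$, is smooth on $\mathbb T$. Indeed, $G$ is constant near $\pi$, and the periodic extension of $\Phi$ equals $\theta e^{i\theta/2}$ on both sides of $0$. On $[0,\pi]$ we have $G(\theta)-G(\pi-\theta)=\theta-\pi/2$. It follows that
$$|\Phi(\theta)|-|\Phi(\theta+\pi)|=\Lambda(\theta)\qquad\text{for all }\theta .$$

Our input is $g(x)=e^{ix_1}\Phi(\varphi(x))$. It has mean zero, because $g(x+2\tau)=-g(x)$. So the first layer, with filter $h$, outputs $|\Phi\circ\varphi|$. In the second layer take $q(\xi)=(1-e^{i\tau\cdot\xi})/4$. The output is $|y_1|$, where
$$y_R:=\frac{\Lambda(R\varphi)}{4R}\qquad(R\in\mathbb N).$$

*Step 3: folding.* We use the familiar doubling of a triangle wave (see Telgarsky, 2016), in the form $|\Lambda(\theta)|-\pi/4=-\Lambda(2\theta)/2$. Since $\varphi$ is uniformly distributed, the mean of $|\Lambda(R\varphi)|$ is exactly $\pi/4$. Hence $h(D)|y_R|=-y_{2R}$, and after $k$ more layers with filter $h$ the signal is $|y_{2^k}|$. Put $R=2^{k+1}$ and $y=y_R$. Then $\|y\|\le C/R$ and $\|\nabla_x y\|\le C$.

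*Step 4: the spectrum is spread out.* We claim that, for a large constant $K$ and all large $R$,
$$\sum_{|n|\le KR}|\hat y(n)|\ge cR^{d/2-1}. \tag{8}$$
Fix a nonzero smooth $\eta\ge0$ supported in $I$, and put $z(x)=e^{iR\varphi(x)}\prod_j\eta(x_j)$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that $|\int e^{iS}\eta|\le C_\eta M^{-1/2}$ if the real phase $S$ satisfies $|S''|\ge M$ on $I$. Applied in each variable, it gives $|\hat z(n)|\le CR^{-d/2}$ for all $n\in\mathbb Z^d$.

The Fourier series of $\Lambda$ converges absolutely, and $\hat\Lambda(1)=-2/\pi$. We have
$$4R\langle y,z\rangle=\sum_{l\in\mathbb Z}\hat\Lambda(l)\int e^{i(l-1)R\varphi}\prod_j\eta(x_j)\,dx .$$
The term $l=1$ is a nonzero constant. By the same lemma, the other terms sum to $O(R^{-d/2})$. So $|\langle y,z\rangle|\ge c/R$.

The frequencies $|n|>KR$ contribute at most $\|\nabla_x y\|\|z\|/(KR)$ to $\langle y,z\rangle$. For large $K$ this is at most $c/(2R)$. The bound on $\hat z$ now gives (8).

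*Step 5: focusing.* In layer $k+3$ take $q(n)=\overline{\hat y(n)}/(2|\hat y(n)|)$ if $|n|\le KR$ and $\hat y(n)\neq0$, and $q(n)=0$ otherwise. The output is
$$w(x)=\frac12\Big|\sum_{|n|\le KR}|\hat y(n)|e^{in\cdot x}\Big| .$$
We have $\|w\|\le C/R$. By (8), $w\ge cR^{d/2-1}$ on the ball $|x|\le1/(KR)$.

Use $h$ in all remaining layers. Each of them maps a signal $u$ with mean $\bar u$ to $|u-\bar u|\ge u-\bar u$, and lowers $\|u\|^2$ by $\bar u^2$. So the means sum to at most $\sqrt N\|w\|$, and the signal in layer $N$ is at least $w-C\sqrt N/R$.

Choose $k$ so that $C_1N^{1/d}\le R<2C_1N^{1/d}$, where $C_1$ is a large constant. Then $k+3\le N$ for large $N$. The final signal is at least $cR^{d/2-1}$ on a set of measure at least $cR^{-d}$. Its energy is therefore at least $cR^{-2}\ge c'N^{-2/d}$. ∎

## 6 Conclusion

Directionality alone forces exponential energy decay on Sobolev inputs, and for $s\ge\frac12$ the worst-case base is exactly $(1+\sqrt{1-\gamma^2})/2$. Without directionality, the worst-case depth is polynomial in the inverse accuracy, with an exponent proportional to the dimension.

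Three finer questions remain. 1) For $s<\frac12$ our bounds place the base between $\rho$ and $\rho^{2s}$ but do not determine it. 2) For $d\ge2$, support in an orthant is stronger than (1) with $\gamma=d^{-1/2}$, so the constant in Corollary 3.5 may be improvable for that subclass. 3) For $s>1$ the lower bound in Theorem 3.7 changes the bank in two layers. We do not know whether it holds with one bank throughout.

## A Missing Proofs

**Proof of Lemma 3.2.** Assume that the left side is finite, and take the Fourier transform in $x$. For a.e. $\xi$, the function $y(t)=\hat G(\xi,t)$ is locally absolutely continuous and
$$\int_0^\infty t^{1-2\sigma}\big(|y'|^2+|\xi|^2|y|^2\big)dt<\infty .$$
Since $t^{2\sigma-1}$ is integrable near $0$, so is $y'$. Hence $y(0+)$ exists, and it equals $\hat g(\xi)$ for a.e. $\xi$. After rescaling $t$ by $|\xi|$, it suffices to prove
$$\int_0^\infty t^{1-2\sigma}\big(|y'|^2+|y|^2\big)dt\ge k_\sigma|y(0)|^2 .$$

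Let $K_\nu$ be the modified Bessel function, and put $w(t)=t^{1-2\sigma}K_{1-\sigma}(t)/K_\sigma(t)$. The identities $(t^\nu K_\nu)'=-t^\nu K_{1-\nu}$ give $w'=t^{2\sigma-1}w^2-t^{1-2\sigma}$. Therefore
$$t^{1-2\sigma}\big(|y'|^2+|y|^2\big)+\big(w|y|^2\big)'=t^{1-2\sigma}\big|y'+t^{2\sigma-1}wy\big|^2\ge0 .$$
As $t\to0$, we have $K_\nu(t)\sim2^{\nu-1}\Gamma(\nu)t^{-\nu}$, so $w(0+)=k_\sigma$. As $t\to\infty$, we have $w(t)\sim t^{1-2\sigma}$, so $w|y|^2$ tends to $0$ along a sequence. Integrating the last display proves the claim. ∎

**Proof of the upper bound in Theorem 3.7.** Let $r=\min(s,1)$ and $\|f\|_{H^s}\le1$. Write $W_n=W_n(f)\le1$. The measure $d\nu_n=\sum_{|p|=n}|\widehat{U[p]f}|^2d\xi$ has total mass $W_n$. Let $n\ge1$ and $R\ge1$.

*High frequencies.* Apply Lemma 2.1 to $f$ and a translate of $f$, and average over a Gaussian translation with covariance $2R^{-2}\mathrm{Id}$. This gives
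$$\int\big(1-e^{-|\xi|^2/R^2}\big)d\nu_n\le\int\big(1-e^{-|\xi|^2/R^2}\big)|\hat f|^2d\xi\le R^{-2r}.$$
Hence $\nu_n(\mathbb R^d\setminus B_R)\le2R^{-2r}$.

*Low frequencies.* Choose $\delta$ so that $\chi=1$ on $B_\delta$. Fix a Schwartz function $k\ge0$ whose Fourier transform is supported in $B_\delta$ and has modulus at least $1$ on a smaller ball $B_{\delta'}$. For $u\ge0$ and any $\xi_0$ we have $|u*(ke^{i\xi_0\cdot x})|\le u*k$, as in Mallat (2012, Lemma 2.7). Taking norms and summing over the paths of length $n$ gives
$$\nu_n(\xi_0+B_{\delta'})\le C\nu_n(B_\delta)\le C(W_n-W_{n+1}).$$

Covering $B_R$ by $CR^d$ such balls, we obtain
$$W_n\le CR^d(W_n-W_{n+1})+2R^{-2r}.$$
We may assume that $W_N>0$. For $1\le n<N$ take $R=(4/W_n)^{1/(2r)}$. With $\theta=d/(2r)$, this gives $W_n-W_{n+1}\ge cW_n^{1+\theta}$. By convexity, $W_{n+1}^{-\theta}-W_n^{-\theta}\ge c\theta$. Summing over $n$ yields $W_N\le CN^{-1/\theta}$. ∎

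**Proof of Lemma 5.1.** (a) Choose real $\beta_j\in C_c^\infty$, $j\ge0$, with $\sum_j\beta_j^2=1$ and $\beta_0=1$ near $0$. Replace each $\psi_\lambda$ by the filters $\psi_\lambda\beta_j(\cdot/M)$, all with the direction $e_\lambda$. This changes neither $Q$ nor $V$, so the new network is one of those in the definition of $\mathcal W_N$. Layers that had equal banks still do. As $M\to\infty$, the operators with $j=0$ converge strongly to the original ones. So the energy on the paths that use only $j=0$ converges to $W_N(f)$.

For (b) and (c), fix $\eta\in C_c^\infty$ with $\eta\ge0$ and $\|\eta\|=1$, on $\mathbb R^{d-1}$ and $\mathbb R^d$ respectively. For $L\ge1$, let $\eta_L$ be the multiple of $\eta(\cdot/L)$ that is nonnegative and has norm $1$. Put $I_Lg=g\otimes\eta_L$ in (b) and $I_Lg=g\,\eta_L$ in (c). In both cases the maps $I_L$ are uniformly bounded on $L^2$, $\|I_Lg\|\to\|g\|$, and $|I_Lg|=I_L|g|$.

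Let $\psi$ be a bounded continuous multiplier, and let $\psi_0$ be its restriction to the axis or the lattice. Then
$$\|\psi(D)I_Lg-I_L\psi_0(D)g\|\to0\qquad(L\to\infty).$$
In (b) this follows from dominated convergence. In (c) it follows in the same way for $g=e^{in\cdot x}$, and then for all $g\in L^2$ by linearity and density. By induction along each of the finitely many paths, $W_N(I_Lg)$ converges to $W_N'(g)$ in (b) and to $W''_N(g)$ in (c).

It remains to bound the inputs. In (b), $\|I_Lg\|_{H^s}\le\|g\|_{H^s}\|\eta\|_{H^s}$. In (c), the Leibniz rule bounds $\|I_Lg\|_{H^s}$ uniformly in $L$. Now apply (a). ∎
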